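\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{example}{Example}

\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cR}{\mathcal R}
\newcommand{\cH}{\mathcal H}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ind}{\mathbf 1}

\title{The Minimax Sample Complexity of\\ Inverse Reinforcement Learning with Sub-optimal Experts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Inverse Reinforcement Learning (IRL) with sub-optimal experts, a learner observes an optimal agent together with agents whose loss in value is at most a known level $\xi$, and must estimate the set of all compatible rewards. The known bounds for this task match only when $\xi$ is below the smallest probability $p$ with which an expert plays an action, and the known upper bound diverges as $p\to0$. We determine the minimax sample complexity for all $\xi$ and all $p$, including $p=0$. For any fixed number of experts our bounds agree up to a constant factor, logarithms included, and uniform sampling attains them. With $S$ states, $A$ actions, effective horizon $H$, accuracy $\epsilon$ and no assumption on $p$, the rate is, up to logarithms,
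\[
\frac{H^2S^2A}{\epsilon^2}+\frac{S\,\bigl(H^2\min\{S,A\}+HA\bigr)}{\xi\,\epsilon^2}.
\]
When $\xi\ge Hp$, our result improves the previous upper bound by a factor of order at least $H^2$.
\end{abstract}

\section{INTRODUCTION}

\emph{Inverse Reinforcement Learning} \citep[IRL,][]{ng2000} asks which rewards explain the behavior of an expert. Many rewards do, and one response to this ambiguity is to estimate all of them, that is, the \emph{feasible reward set} \citep{metelli2021,lindner2022,metelli2023}.

\citet{poiani2024a,poiani2024b} showed that this set can become much smaller if the learner also observes $n$ sub-optimal experts, the $i$-th of which loses at most $\xi_i$ in value. They also studied how many queries to a generative model are needed to estimate the set within Hausdorff distance $\epsilon$ with probability $1-\delta$. Let $H=(1-\gamma)^{-1}$, let $p$ be the smallest nonzero action probability of the sub-optimal experts (their $\pi_{\min}$), and put $q_0=\max_i\xi_i/p$, $q_1=\min\{q_0,H\}$ and $q_2=\max\{1,q_1\}$. For $\epsilon<q_1$, the upper bound of \citet{poiani2024a} is
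\begin{equation}\label{eq:old}
\widetilde O\left(\max\left\{\frac{q_1^2S\log(1/\delta)}{p\,\epsilon^2},\ \frac{q_2^2H^2SA\,(S+\log(1/\delta))}{\epsilon^2}\right\}\right).
\end{equation}
Their lower bound matches \eqref{eq:old} when $q_0<1$, and they leave the remaining gap open. The condition $q_0<1$ is strong: a single rarely played action is enough to violate it, and to make \eqref{eq:old} arbitrarily large. This raises two questions.
\begin{itemize}
\item[(Q1)] How sensitive is the feasible set to errors in the dynamics and in the policies? Do very rare actions matter?
\item[(Q2)] What is the minimax sample complexity for arbitrary $\xi_i$ and $p$?
\end{itemize}

\paragraph{Contributions and Outline}
Section~\ref{sec:prel} fixes the model. Section~\ref{sec:stab} answers (Q1) with two deterministic stability theorems. They show that sub-optimal experts do not increase the order of the worst-case sensitivity to the dynamics, and that their policies need not be estimated action by action. Section~\ref{sec:learn} answers (Q2) with a lower bound for adaptive algorithms (Theorem~\ref{thm:lb}) and an upper bound for uniform sampling (Theorem~\ref{thm:ub}). For fixed $n$ the two agree up to a constant. The dependence on $n$, which is logarithmic, is also tight when the experts share a level $\xi\ge144\epsilon p$ and $\log n\le SA$. In terms of \eqref{eq:old}, the factor $q_2^2$ disappears, $q_1$ is capped at one, and $1/p$ saturates at a level that we identify. Sections~\ref{sec:rel} and~\ref{sec:concl} discuss earlier work and open problems. The proofs are in the appendices.

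\section{PRELIMINARIES}\label{sec:prel}

\paragraph{Notation}
We write $[k]=\{1,\dots,k\}$ and $x_+=\max\{x,0\}$. Inequalities between vectors hold entrywise. The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants only. Total variation distance, $\TV$, is half the $\ell_1$ distance. The Hausdorff distance induced by $\|\cdot\|_\infty$ is denoted by $\cH$.

\paragraph{Markov Decision Processes and Operators}
There are $S$ states $\cS$, $A$ actions $\cA$, a transition kernel $P$ and a discount factor $\gamma\in[0,1)$. Throughout,
\[
H=(1-\gamma)^{-1},\qquad d=\min\{S,A\}.
\]
For $V\in\R^{\cS}$, $g\in\R^{\cS\times\cA}$ and a policy $\pi$, let $PV(s,a)=\sum_{s'}P(s'|s,a)V(s')$, $EV(s,a)=V(s)$ and $\pi g(s)=\sum_a\pi(a|s)g(s,a)$. The matrix $D^{\pi}=(I-\gamma\pi P)^{-1}$ has row sums $H$ and satisfies $D^\pi\ge I$ entrywise. The value of $\pi$ under a reward $r$ is $V_r^\pi=D^\pi\pi r$.

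\paragraph{IRL with Sub-optimal Experts}
An instance consists of $P$, an optimal expert $\pi_0$, and sub-optimal experts $\boldsymbol\pi=(\pi_1,\dots,\pi_n)$ with known levels $\xi_1,\dots,\xi_n>0$. Its feasible set is
\[
\cR(P,\boldsymbol\pi)=\bigl\{r\in[0,1]^{\cS\times\cA}:\ \pi_0\text{ is optimal for }r,\ \ V_r^{\pi_0}-V_r^{\pi_i}\le\xi_i\ \text{ for all }i\in[n]\bigr\}.
\]
We write $V_r=V_r^{\pi_0}$ and call $\zeta_r=(E-\gamma P)V_r-r$ the \emph{gap function} of $r$. It is the negative advantage of $\pi_0$, so $\pi_0$ is optimal exactly when $\zeta_r\ge0$. If also $r\in[0,1]^{\cS\times\cA}$, then $V_r$ and $\zeta_r$ take values in $[0,H]$. We use the following known description.

\begin{lemma}[\citealp{metelli2021,poiani2024a}]\label{lem:explicit}
A reward $r\in[0,1]^{\cS\times\cA}$ is feasible if and only if $r=(E-\gamma P)V-\zeta$ for some $V$ and $\zeta$ with
\[
\zeta\ge0,\qquad\pi_0\zeta=0,\qquad D^{\pi_i}\pi_i\zeta\le\xi_i\quad(i\in[n]).
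\]
In that case $V=V_r$ and $\zeta=\zeta_r$.
\end{lemma}

Indeed, $r=(E-\gamma P)V-\zeta$ gives $V_r^\pi=V-D^\pi\pi\zeta$ for every $\pi$, and the lemma follows by taking $\pi=\pi_0,\dots,\pi_n$. We call $D^{\pi_i}\pi_i\zeta_r$ the \emph{loss} of expert $i$.

\section{STABILITY OF THE FEASIBLE REWARD SET}\label{sec:stab}

We perturb first the dynamics and then the sub-optimal experts, keeping $\pi_0$ and the levels $\xi_i$ fixed. The proofs are in Appendix~\ref{app:stab}.

\subsection{Perturbing the Transition Model}

The first lemma repairs a reward that is almost feasible.

\begin{lemma}\label{lem:rescale}
Let $r\in[0,1]^{\cS\times\cA}$ and $\kappa\ge0$. Suppose that $r'=(E-\gamma P)V-\zeta$ satisfies $\|r'-r\|_\infty\le\kappa/2$, where $\zeta\ge0$, $\pi_0\zeta=0$, and $D^{\pi_i}\pi_i\zeta\le(1+\kappa)\xi_i$ for all $i\in[n]$. Then some element of $\cR(P,\boldsymbol\pi)$ is within distance $\kappa$ of $r$.
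\end{lemma}

The analysis behind \eqref{eq:old} repairs a violated constraint by shrinking $\zeta$ with $V$ held fixed. This can move the reward by $\kappa\|\zeta\|_\infty$, which may be of order $\kappa H$. Shrinking $\zeta$ and $V$ together moves it by at most $\kappa$. Rescalings of this kind were used by \citet{metelli2023} to keep rewards bounded, and by \citet{barbara2026} to restore an approximate equilibrium.

\begin{theorem}\label{thm:dyn}
If $\TV(P(\cdot|s,a),P'(\cdot|s,a))\le\eta/H$ for all $(s,a)$, then $\cH(\cR(P,\boldsymbol\pi),\cR(P',\boldsymbol\pi))\le2\eta$.
\end{theorem}

The bound does not involve the number of experts, their policies or their levels. This is what removes $q_2$ from \eqref{eq:old}.

\subsection{Perturbing the Sub-optimal Experts}

The next example shows that an action can matter even when its probability is far below $\xi$.

\begin{example}\label{ex:rare}
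In a state $s$, the optimal action $a_0$ stays at $s$, while another action $a$ leads to an absorbing state. An expert plays $a$ at $s$ with probability $\mu\le1/H$. Let the reward be $t$ at $(s,a_0)$ and zero elsewhere. The gap of $a$ is $Ht$, and the expert's loss at $s$ is $\mu Ht/(1-\gamma+\gamma\mu)\ge\mu H^2t/2$. The constraint therefore restricts $t$ already when $\mu$ is of order $\xi/H^2$.
\end{example}

Still rarer actions can matter collectively. To capture this, we measure the error of a policy against the set of possible gap functions,
\[
\mathcal Z=\{\zeta_r:\ r\in[0,1]^{\cS\times\cA},\ \zeta_r\ge0\},
\]
which depends only on $P$ and $\pi_0$.

\begin{theorem}\label{thm:pol}
Let $0<\eta\le1/2$. Suppose that, for each $i\in[n]$, we have $\TV(\pi_i(\cdot|s),\hat\pi_i(\cdot|s))\le\eta/H$ for all $s$, and at least one of the following holds:
\begin{itemize}
\item[(a)] $|(\hat\pi_i-\pi_i)\zeta|\le\eta\,(\pi_i\zeta+\xi_i/H)$ for all $\zeta\in\mathcal Z$;
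\item[(b)] the nonzero entries of $\pi_i$ are at least $p>0$, and $|\hat\pi_i-\pi_i|\le\rho_i\pi_i$ entrywise, where $\rho_i=\min\{1/2,\eta p/\xi_i\}$.
\end{itemize}
Then $\cH(\cR(P,\boldsymbol\pi),\cR(P,\hat{\boldsymbol\pi}))\le6\eta$.
\end{theorem}

Condition (a) allows $\hat\pi_i$ to miss part of the support of $\pi_i$. Condition (b) is the useful one when $\xi_i<p$.

\section{LEARNING THE FEASIBLE SET AT THE OPTIMAL RATE}\label{sec:learn}

We now define the learning problem and the rate, state the lower bound, and show that uniform sampling attains it. The proofs are in Appendix~\ref{app:learn}. Here $\pi_0$ is deterministic; Appendix~\ref{app:stoch} treats stochastic $\pi_0$.

\subsection{PAC Framework}

The sampling model is that of \citet{poiani2024a}. A query $(s,a)$ returns independent draws from $P(\cdot|s,a)$ and from each of $\pi_0(\cdot|s),\dots,\pi_n(\cdot|s)$. An algorithm queries adaptively, stops after $\tau$ queries, and outputs a set $\widehat\cR$ of rewards.

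Fix $S,A,\gamma$, the levels $\xi_i$, and $p\in[0,1]$. We consider all instances in which the nonzero entries of $\pi_1,\dots,\pi_n$ are at least $p$. The choice $p=0$ imposes no restriction. An algorithm is \emph{$(\epsilon,\delta)$-correct} if $\PP(\cH(\widehat\cR,\cR(P,\boldsymbol\pi))>\epsilon)\le\delta$ on every such instance. The minimax sample complexity $\tau^\star$ is the infimum, over these algorithms, of the worst-case value of $\E[\tau]$.

For a level $\xi$, define
\[
q=\min\{1,\max\{\epsilon,\xi/p\}\},\qquad\mu_1=\max\{p,\xi/H\},\qquad\mu_2=\max\{p,\xi/H^2\},
\]
and let $\phi(y)=p^{-1}\log(1+py)$. For $p=0$ we set $q=1$ and $\phi(y)=y$. The rate is built from
\begin{equation}\label{eq:rate}
\Gamma=H^2A\Bigl(S+\log\frac A\delta\Bigr),\qquad
\Lambda(\xi,\delta)=q^2\left[\frac{\log(S/\delta)}{\mu_2}+\phi\Bigl(\frac A{\mu_1}+\frac d{\mu_2}\Bigr)\right].
\end{equation}
The term $\Gamma$ accounts for the dynamics, and $\Lambda$ for one sub-optimal expert.

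\subsection{Statistical Lower Bound}

\begin{theorem}\label{thm:lb}
Let $S\ge8$, $A\ge4$, $\gamma\ge1/2$, $\epsilon\le1/144$ and $\delta\le1/8$. For all $p\in[0,1]$ and all $\xi_1,\dots,\xi_n>0$,
\[
\tau^\star\gtrsim\frac S{\epsilon^2}\Bigl(\Gamma+\max_{i\in[n]}\Lambda(\xi_i,\delta)\Bigr).
\]
If, in addition, $\xi_1=\dots=\xi_n\ge144\epsilon p$ and $\log n\le SA$, then $\Lambda(\xi_i,\delta)$ can be replaced by $\Lambda(\xi_i,\delta/n)$.
\end{theorem}

Up to logarithms, $\Lambda$ passes through four regimes as $p$ decreases:
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{ll}
\hline
Range of $p$ & Order of $\Lambda$\\
\hline
$p\ge\xi/\epsilon$ & $\epsilon^2/p$\\
$\xi\le p\le\xi/\epsilon$ & $\xi^2/p^3$\\
$\xi/(H^2d+HA)\le p\le\xi$ & $1/p$\\
$p\le\xi/(H^2d+HA)$ & $(H^2d+HA)/\xi$\\
\hline
\end{tabular}
\end{center}
The first row is the cost of finding the expert's support. The second is the regime settled by \citet{poiani2024a}. The last two cover the range they left open.

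The two summands in the last row have different origins. The rewards at a state can give each of the $A$ actions its own gap of order one. Such a gap is paid for $H$ steps, which produces $HA/\xi$. Gaps of order $H$, as in Example~\ref{ex:rare}, can only come from the value function. That leaves $\min\{S,A\}$ degrees of freedom per state and produces $H^2d/\xi$.

\subsection{Uniform Sampling Algorithm}

The algorithm US-IRL-SE of \citet{poiani2024a} queries every state-action pair $m$ times. It estimates the kernel and all policies by empirical frequencies, and returns the feasible set of the estimated instance. We change only the value of $m$.

\begin{theorem}\label{thm:ub}
There is a universal constant $C$ with the following property. For all $S,A,n\ge1$, $\gamma\in[0,1)$, $p\in[0,1]$, $\xi_i>0$, $\epsilon\in(0,1)$ and $\delta\in(0,1/2]$, US-IRL-SE is $(\epsilon,\delta)$-correct whenever its total budget satisfies
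\[
mSA\ \ge\ \frac{CS}{\epsilon^2}\Bigl(\Gamma+H^2\log n+\max_{i\in[n]}\Lambda(\xi_i,\delta/n)\Bigr).
\]
\end{theorem}

The term $H^2\log n$ is at most $\Gamma$ unless $n>e^{SA}$. For fixed $n$, Theorems~\ref{thm:lb} and~\ref{thm:ub} show that uniform sampling is minimax optimal for all levels and all $p$. The case $p=0$ gives a guarantee that requires no knowledge of the action probabilities.

\begin{corollary}\label{cor:free}
Let $S,A,\gamma,\epsilon,\delta$ be as in Theorem~\ref{thm:lb}, let $\log n\le SA$, and let all experts have level $\xi$. With no restriction on their policies,
\[
\tau^\star\asymp\frac{H^2SA}{\epsilon^2}\Bigl(S+\log\frac A\delta\Bigr)+\frac S{\xi\epsilon^2}\Bigl(H^2\min\{S,A\}+HA+H^2\log\frac{Sn}\delta\Bigr).
\]
\end{corollary}

Moreover, if $\xi\ge1/\min\{A,HS\}$, then $\Lambda(\xi,\delta)\le3\Gamma$ for every $p$. A fixed number of such experts therefore leaves the order of the sample complexity the same as in single-expert IRL.

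\paragraph{Technical Remark}
The main step in Theorem~\ref{thm:ub} is to verify condition (a) uniformly over $\mathcal Z$. Treating $\zeta(s,\cdot)$ as an arbitrary vector in $[0,H]^A$ would give $H^2A/\xi$, which is too large when $A\gg S$. We use instead that $\zeta(s,\cdot)$ lies within distance one of a subspace of dimension at most $d$. The difficulty is that the two resulting components can both be large while their sum is small. Lemma~\ref{lem:conc} handles this by soft-thresholding the noise before splitting. The same step yields the exact logarithm in $\phi$.

\section{RELATED WORKS}\label{sec:rel}

\paragraph{Inverse Reinforcement Learning}
Estimation of the feasible set was proposed by \citet{metelli2021} and extended to active exploration by \citet{lindner2022}. \citet{metelli2023} obtained nearly matching bounds for one optimal expert in finite horizon. Theorem~\ref{thm:dyn} is the analogue of their Lipschitz bound in the presence of sub-optimality constraints. The $\Gamma$ term of our lower bound is due to them and to \citet{poiani2024a}, apart from its $\log A$ part; we include a short proof based on their instances. \citet{lazzati2025} showed that the feasible set cannot be learned efficiently in large state spaces, and proposed to classify rewards instead.

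\paragraph{Sub-optimal Experts and Approximate Equilibria}
The model and the algorithm studied here are those of \citet{poiani2024a,poiani2024b}. Our hard instances also build on their idea of perturbing a rare action in many parallel states. \citet{kim2026} remove the optimal expert and study when the feasible set shrinks to the desired one, which is a different question from ours.

The closest later result is that of \citet{barbara2026}, who estimate the payoffs compatible with an $\alpha$-Nash equilibrium of a bimatrix game with $A$ actions per player. They prove a lower bound of order $(A+\log(1/\delta))/(\alpha\epsilon^2)$ and match it for $\epsilon\lesssim A^{-1/2}$. The observation that a positive tolerance can replace a minimum-probability assumption thus already appears in their work, as does the device of passing through an intermediate model. Their problem has no states or dynamics. To our knowledge, the two horizon scales, the dimension $\min\{S,A\}$ and the interpolation in $p$ in \eqref{eq:rate} are new.

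\section{CONCLUSIONS}\label{sec:concl}

For a fixed number of sub-optimal experts, we determined the minimax sample complexity of estimating the feasible reward set up to a constant, for all sub-optimality levels and all minimum action probabilities. For growing $n$, a factor of at most order $\log n$ remains outside the case covered by the second part of Theorem~\ref{thm:lb}, notably when the levels differ. Instance-dependent rates, and sharp rates without a generative model, are natural next questions.

\appendix

\section{Proofs for Section~\ref{sec:stab}}\label{app:stab}

\begin{proof}[Proof of Lemma~\ref{lem:rescale}]
Let $r''=(r'+\kappa/2)/(1+\kappa)$, which takes values in $[0,1]$. We have
\[
r''=(E-\gamma P)\frac{V+H\kappa/2}{1+\kappa}-\frac\zeta{1+\kappa},
\]
so $r''$ is feasible by Lemma~\ref{lem:explicit}. Finally, $(1+\kappa)(r''-r)=(r'-r+\kappa/2)-\kappa r$ takes values in $[-\kappa,\kappa]$.
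\end{proof}

Both stability theorems use the following comparison.

\begin{lemma}\label{lem:resolvent}
Let $T,T'$ be stochastic matrices whose corresponding rows are within $\eta/H$ in total variation. If $g\ge0$ and $(I-\gamma T)^{-1}g\le\xi$, then $(I-\gamma T')^{-1}g\le(1+\eta)\xi$.
\end{lemma}
\begin{proof}
The vector $W=(I-\gamma T)^{-1}g$ takes values in $[0,\xi]$, so $(T'-T)W\le\eta\xi/H$. Hence $(I-\gamma T')^{-1}g=W+\gamma(I-\gamma T')^{-1}(T'-T)W\le\xi+\eta\xi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dyn}]
Let $r=(E-\gamma P)V-\zeta\in\cR(P,\boldsymbol\pi)$ be written as in Lemma~\ref{lem:explicit}, and put $r'=(E-\gamma P')V-\zeta$. Since $V$ takes values in $[0,H]$, we have $\|r'-r\|_\infty\le\eta$. Lemma~\ref{lem:resolvent} with $T=\pi_iP$, $T'=\pi_iP'$ and $g=\pi_i\zeta$ gives $(I-\gamma\pi_iP')^{-1}\pi_i\zeta\le(1+\eta)\xi_i$. By Lemma~\ref{lem:rescale}, applied to $P'$ with $\kappa=2\eta$, the reward $r$ is within $2\eta$ of $\cR(P',\boldsymbol\pi)$. The hypothesis is symmetric in $P$ and $P'$, so the other direction holds too.
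\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pol}]
To treat both directions at once, let $(\boldsymbol\sigma,\boldsymbol\sigma')$ be either $(\boldsymbol\pi,\hat{\boldsymbol\pi})$ or $(\hat{\boldsymbol\pi},\boldsymbol\pi)$. Take $r\in\cR(P,\boldsymbol\sigma)$, let $\zeta=\zeta_r\in\mathcal Z$, and set $\zeta'=(\zeta-2\eta)_+$. We claim that
\begin{equation}\label{eq:onestep}
\sigma_i'\zeta'\le(1+2\eta)\,\sigma_i\zeta+2\eta\,\xi_i/H\qquad(i\in[n]).
\end{equation}

Under (a), we have $\hat\pi_i\zeta\le(1+\eta)\pi_i\zeta+\eta\xi_i/H$ and $\pi_i\zeta\le(\hat\pi_i\zeta+\eta\xi_i/H)/(1-\eta)$. Since $\zeta'\le\zeta$ and $(1-\eta)^{-1}\le1+2\eta\le2$, \eqref{eq:onestep} holds in both directions.

Under (b), the two policies have the same support. In both directions, $\sigma_i\ge p/2$ on this support and $(1-\rho_i)\sigma_i'\le\sigma_i$. From $\sigma_i\zeta\le D^{\sigma_i}\sigma_i\zeta\le\xi_i$ we get $\zeta\le2\xi_i/p$ on the support. There $\rho_i\zeta\le2\eta$, and so $\zeta'\le(1-\rho_i)\zeta$. Thus $\sigma_i'\zeta'\le\sigma_i\zeta$, which implies \eqref{eq:onestep}.

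Now apply $D^{\sigma_i'}$ to \eqref{eq:onestep}, and use Lemma~\ref{lem:resolvent} with $T=\sigma_iP$, $T'=\sigma_i'P$ and $g=\sigma_i\zeta$:
\[
D^{\sigma_i'}\sigma_i'\zeta'\le\bigl[(1+2\eta)(1+\eta)+2\eta\bigr]\xi_i\le(1+6\eta)\xi_i.
\]
Also $\pi_0\zeta'=0$, and $r'=(E-\gamma P)V_r-\zeta'$ is within $2\eta$ of $r$. Lemma~\ref{lem:rescale} with $\kappa=6\eta$ shows that $r$ is within $6\eta$ of $\cR(P,\boldsymbol\sigma')$.
\end{proof}

\section{Proofs for Section~\ref{sec:learn}}\label{app:learn}

\subsection{Proof of Theorem~\ref{thm:lb}}

The conditions of Theorem~\ref{thm:lb} on $S,A,\gamma,\epsilon,\delta$ are in force throughout this subsection. In particular, $H\ge2$ and $\gamma H\ge H/2$. In all constructions, every expert plays a fixed action $a_0$ unless stated otherwise.

We begin with two general tools. The first combines the change of measure of \citet{kaufmann2016} with the convexity argument behind Fano's inequality \citep[see][]{gerchinovitz2020}.

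\begin{lemma}\label{lem:fano}
Let $\Theta$ be a finite set with $|\Theta|\ge2$. Consider instances indexed by $\theta\in\Theta^M$ whose feasible sets $\cR_\theta$ are pairwise more than $2\epsilon$ apart in $\cH$. Let $Q_1,\dots,Q_M$ be sets of queries, with each query in at most $\ell$ of them. Suppose that any two indices differing only in coordinate $j$ can be ordered as $(\theta,\theta')$ so that the response laws $L_\theta,L_{\theta'}$ agree at queries outside $Q_j$, and satisfy $\KL(L_\theta\|L_{\theta'})\le\kappa$ at queries in $Q_j$. Then
\[
\tau^\star\ge\frac{3M}{32\,\ell\kappa}\log\frac{M|\Theta|}\delta.
\]
\end{lemma}
\begin{proof}
Take a correct algorithm with $T=\max_\theta\E_\theta\tau<\infty$. The events $F_\theta=\{\cH(\widehat\cR,\cR_\theta)\le\epsilon\}$ are disjoint, and $\PP_\theta(F_\theta)\ge1-\delta\ge7/8$. Let $N_j$ count the queries in $Q_j$. For an ordered pair $(\theta,\theta')$ as in the statement, apply the chain rule and data processing to the event $F_\theta\cap\{\tau\le t\}$, and let $t\to\infty$. With $\mathrm{kl}$ the binary relative entropy, this gives
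\[
\kappa\,\E_\theta N_j\ \ge\ \mathrm{kl}\bigl(\PP_\theta(F_\theta),\PP_{\theta'}(F_\theta)\bigr)\ \ge\ \frac78\log\frac1{\PP_{\theta'}(F_\theta)}-\log2.
\]
Average this over the $|\Theta|^MM(|\Theta|-1)/2$ pairs. Each $(\theta,j)$ occurs at most $|\Theta|-1$ times and $\sum_jN_j\le\ell\tau$, so the left side has average at most $2\ell\kappa T/M$. For each $\theta'$ we have $\sum_{\theta\ne\theta'}\PP_{\theta'}(F_\theta)\le\delta$. So $\PP_{\theta'}(F_\theta)$ has average at most $1/y$, where $y=M(|\Theta|-1)/(2\delta)\ge4$. Jensen's inequality gives
\[
2\ell\kappa T/M\ge\tfrac78\log y-\log2\ge\tfrac38\log y.
\]
The claim follows from $M|\Theta|/\delta\le4y\le y^2$.
\end{proof}

The second tool is a form of the Gilbert--Varshamov bound.

\begin{lemma}\label{lem:code}
For integers $k\ge1$ and $J\ge2$, there is a set $\Theta_{k,J}\subseteq[J]^k$ of size at least $\max\{2,J^{k/8}\}$ in which any two words differ in more than $k/4$ positions.
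\end{lemma}
\begin{proof}
Let $X$ count the agreements between a uniform word and a fixed word. Markov's inequality for $J^X$ gives $\PP(X\ge3k/4)\le(2-1/J)^kJ^{-3k/4}\le J^{-k/8}$, because $2-1/J\le J^{5/8}$ for integers $J\ge2$. A maximal set with the stated property therefore has at least $J^{k/8}>1$ elements.
\end{proof}

We now give three constructions: for the dynamics, for the support of an expert, and for the probabilities of its rare actions.

\begin{proposition}\label{prop:dyn}
We have $\tau^\star\gtrsim S\Gamma/\epsilon^2$.
\end{proposition}
\begin{proof}
\textbf{Step 1: Instances.} Let $k=\lfloor S/4\rfloor$ and $\alpha=24\epsilon/(\gamma H)\le1/6$. There are $\lfloor S/2\rfloor$ \emph{probe} states. All other states are absorbing, and $2k$ of them are labelled $z_{g,v}$ with $g\in[k]$ and $v\in[2]$. From a probe, $a_0$ leads to a uniformly random $z_{g,v}$.

The coordinates are the $M=\lfloor S/2\rfloor(A-1)$ pairs $j=(s,a)$ with $s$ a probe and $a\ne a_0$. Given $\theta_j\in\Theta_{k,2}$, set $P(z_{g,v}|s,a)=(1+\alpha)/(2k)$ if $v=\theta_{j,g}$, and $(1-\alpha)/(2k)$ otherwise. All experts coincide, so feasibility only requires nonnegative gaps. At $j=(s,a)$ the gap is
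\begin{equation}\label{eq:gapdyn}
\zeta_r^\theta(s,a)=r(s,a_0)-r(s,a)-\frac{12\epsilon}k\sum_{g=1}^k\bigl[r(z_{g,\theta_{j,g}},a_0)-r(z_{g,3-\theta_{j,g}},a_0)\bigr].
\end{equation}
This expression is $3$-Lipschitz in $r$.

\textbf{Step 2: Separation.} Suppose $\theta_j\ne\theta_j'$. Set $r(z_{g,v},\cdot)=\ind\{v=\theta'_{j,g}\}$, and $r=0$ at the other absorbing states. At every probe set $r(s,a_0)=1/2$, and choose the remaining rewards so that \eqref{eq:gapdyn} vanishes under $\theta$. They lie within $12\epsilon$ of $1/2$, so $r\in\cR_\theta$. Replacing $\theta$ by $\theta'$ increases the sum in \eqref{eq:gapdyn} at $j$ by more than $k/2$, so $\zeta_r^{\theta'}(j)<-6\epsilon$. Hence $r$ is more than $2\epsilon$ away from $\cR_{\theta'}$.

\textbf{Step 3: Sample complexity.} Apply Lemma~\ref{lem:fano} with $Q_j=\{j\}$, $\ell=1$ and $\kappa=\alpha\log\frac{1+\alpha}{1-\alpha}\le4\alpha^2$. We have $M\asymp SA$, $\alpha\asymp\epsilon/H$ and $\log(M|\Theta_{k,2}|/\delta)\gtrsim S+\log(A/\delta)$, which gives the claim.
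\end{proof}

\begin{proposition}\label{prop:supp}
If $\xi_i\le p\le1/A$ for some $i$, then $\tau^\star\gtrsim(S/p)\log(SA/\delta)$.
\end{proposition}
\begin{proof}
Let all states be absorbing, so that $\zeta_r(s,a)=r(s,a_0)-r(s,a)$. The coordinates are the $S(A-1)$ pairs $(s,a)$ with $a\ne a_0$, and $\Theta=\{0,1\}$. Expert $i$ plays $a$ at $s$ with probability $p\,\theta_{s,a}$. It plays $a_0$ with the remaining probability, which is at least $p$.

Suppose $\theta_{s,a}=0$ and $\theta'_{s,a}=1$. The reward equal to $0$ at $(s,a)$ and to $1$ elsewhere is in $\cR_\theta$. Every $r'\in\cR_{\theta'}$ satisfies $r'(s,a_0)-r'(s,a)\le\xi_i/(Hp)\le1/2$. The two sets are therefore at least $1/4$ apart.

If $\theta,\theta'$ differ only in this coordinate, let $w\ge2p$ be the probability of $a_0$ at $s$ under $\theta$. The divergence at a query in $Q_{s,a}=\{s\}\times\cA$ is $w\log\frac w{w-p}\le2p$. Apply Lemma~\ref{lem:fano} with $\ell=A-1$ and $\kappa=2p$.
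\end{proof}

\begin{proposition}\label{prop:rare}
Let $\xi=\xi_i$ for some $i$. Let $k\ge1$ and $J\ge2$ be integers, and let $\mu>0$ satisfy
\[
\mu\ge kp,\qquad\mu(J+2)\le1/H,\qquad q_\mu:=\min\{1,\xi/\mu\}\ge144\epsilon.
\]
Assume also one of the following:
\begin{itemize}
\item[(i)] $\mu\ge\xi/H$ and $kJ\le A-2$;
\item[(ii)] $\mu\ge\xi/H^2$ and $kJ\le\min\{A-2,\lfloor S/4\rfloor\}$.
\end{itemize}
Then
\[
\tau^\star\gtrsim\frac{q_\mu^2S}{\mu\epsilon^2}\Bigl(k\log J+\log\frac S\delta\Bigr).
\]
If moreover $k=1$, $J=2$ and all experts have level $\xi$, then also $\tau^\star\gtrsim q_\mu^2S\log(n+1)/(\mu\epsilon^2)$.
\end{proposition}
\begin{proof}
\textbf{Step 1: Instances.} Let $\alpha=144\epsilon/q_\mu\le1$ and $M=\lfloor S/4\rfloor$. There are $M$ probes $s_1,\dots,s_M$, and all other states are absorbing. Among the latter we label $z_0$ and $y_1,\dots,y_M$. In case (ii) we also label $z_{g,v}$ for $g\in[k]$ and $v\in[J]$. This uses at most $3M+1\le S$ states.

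Besides $a_0$, we label $kJ+1$ \emph{rare} actions, namely $a_*$ and $a_{g,v}$. At $s_j$, the \emph{target} of $a_*$ is $y_j$ and the target of $a_{g,v}$ is $z_{g,v}$. The dynamics have two parameters $\lambda,\beta\in[0,1]$.
\begin{itemize}
\item At $s_j$, action $a_0$ stays with probability $\lambda$ and otherwise moves to $z_0$. Unlabelled actions do the same.
\item A rare action moves to its target with probability $\beta$ and otherwise acts like $a_0$.
\end{itemize}
In case (i) we take $\beta=0$, so the states $z_{g,v}$ are not needed.

For $\theta\in\Theta_{k,J}^M$, expert $i$ follows the policy
\[
\pi^\theta(a_*|s_j)=\mu,\qquad\pi^\theta(a_{g,v}|s_j)=\frac\mu k\bigl(1+\alpha\ind\{\theta_{j,g}=v\}\bigr),
\]
and plays $a_0$ otherwise. The total rare mass at a probe is $w=\mu(J+1+\alpha)\le1/H$, whatever $\theta$ is. All nonzero probabilities are at least $p$, because $\mu/k\ge p$ and $1-w\ge1/2\ge\mu$.

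\textbf{Step 2: Gaps and losses.} For a rare action $a$ with target $z$,
\begin{equation}\label{eq:gaprare}
\zeta_r(s_j,a)=r(s_j,a_0)-r(s_j,a)+\gamma\beta\bigl[\lambda V_r(s_j)+(1-\lambda)V_r(z_0)-V_r(z)\bigr].
\end{equation}
This does not depend on $\theta$, and it is $2h$-Lipschitz in $r$, where $h=1+\gamma\beta H$. The expert's loss is zero at absorbing states. At $s_j$ the expert stays with probability $\lambda(1-\beta w)$, so its loss there is
\begin{equation}\label{eq:loss}
\frac Gh\,\pi^\theta\zeta_r(s_j),\qquad\text{where}\quad G=\frac h{1-\gamma\lambda(1-\beta w)}.
\end{equation}
The function $G$ is continuous in $(\lambda,\beta)$. For $\beta=0$ it ranges over $[1,H]$, and at $(1,1)$ it equals $H/(1-\gamma+\gamma w)\ge H^2/2$. In either case (i) or case (ii) we can therefore choose the parameters so that $G=\max\{1,\xi/(2\mu)\}$. Then $\xi/(G\mu)\in[q_\mu,2]$, and
\[
t:=\frac\xi{G\mu\,(2+3\alpha/4)}\quad\text{satisfies}\quad\frac{q_\mu}3<t\le1.
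\]

\textbf{Step 3: Separation.} Suppose $\theta_j\ne\theta_j'$, and let $X=\{a_{g,\theta'_{j,g}}:g\in[k]\}$. Mark the pair $(s_j,a_*)$, and all pairs $(s_l,a)$ with $l\in[M]$ and $a\in X$. Let $r=1-t$ at the marked pairs and at every action of their targets, and $r=1$ elsewhere. Then $V_r=H$ at the probes and at $z_0$. By \eqref{eq:gaprare}, $\zeta_r=ht$ at the marked pairs, and $\zeta_r=0$ at all other pairs.

Under $\theta$, the marked mass at $s_j$ is at most $\mu(2+3\alpha/4)$, by Lemma~\ref{lem:code}. At any other probe it is at most $\mu(1+\alpha)\le2\mu$. By \eqref{eq:loss} and the choice of $t$, we get $r\in\cR_\theta$.

Under $\theta'$, the marked mass at $s_j$ is $\mu(2+\alpha)$. Let $r'\in\cR_{\theta'}$ and $\Delta=\|r'-r\|_\infty$. The gaps of $r'$ are nonnegative, and they are at least $h(t-2\Delta)$ at the marked pairs. Hence $\xi\ge G\mu(2+\alpha)(t-2\Delta)$, which rearranges to
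\[
\Delta\ge\frac t2\cdot\frac{\alpha/4}{2+\alpha}\ge\frac{t\alpha}{24}>\frac{q_\mu\alpha}{72}=2\epsilon.
\]

\textbf{Step 4: Sample complexity.} Each position in which $\theta_j$ and $\theta_j'$ differ contributes $(\mu/k)\alpha\log(1+\alpha)$ to the divergence at $s_j$. Lemma~\ref{lem:fano} with $Q_j=\{s_j\}\times\cA$, $\ell=1$ and $\kappa=\mu\alpha^2$ proves the first claim.

\textbf{Step 5: Many experts.} We use the standard second-moment argument for mixtures. Let $k=1$ and $J=2$. In the base instance, with law $\PP_0$, all $n$ sub-optimal experts follow $\pi^\theta$ with $\theta=(1,\dots,1)$. Fix $j$, and let $\theta'$ differ from $\theta$ only at $j$. Under $\PP_l$, for $l\in[n]$, expert $l$ switches to $\pi^{\theta'}$. The base feasible set is $\cR_\theta$, and each alternative feasible set is contained in $\cR_{\theta'}$. By Step~3, each alternative set is more than $2\epsilon$ from the base set.

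Take a correct algorithm with $\E_0\tau<\infty$. Let $N_j$ count its queries at $s_j$, let $N=\lfloor4\E_0N_j\rfloor$, and define
\[
F=\{N_j\le N,\ \cH(\widehat\cR,\cR_\theta)\le\epsilon\}.
\]
Markov's inequality and correctness give $\PP_0(F)\ge5/8$ and $\PP_l(F)\le1/8$ for $l\in[n]$.

Draw the experts' successive actions at $s_j$ in advance. Then $F$ is determined by the first $N$ draws of each expert and by independent randomness whose law is the same in all $n+1$ instances. Let $\Psi_l$ be the likelihood ratio of the first $N$ draws of expert $l$, under $\PP_l$ against $\PP_0$. Under $\PP_0$ these ratios are independent with mean one. The $\chi^2$ divergence for one draw is $\mu\alpha^2(1+\frac1{1+\alpha})\le2\mu\alpha^2$. Therefore
\[
\frac12\le\PP_0(F)-\frac1n\sum_{l=1}^n\PP_l(F)\le\frac12\,\E_0\Bigl|\frac1n\sum_{l=1}^n\Psi_l-1\Bigr|\le\frac12\sqrt{\frac{e^{2\mu\alpha^2N}-1}n}.
\]
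It follows that $\E_0N_j\ge\log(n+1)/(8\mu\alpha^2)$. Summing over $j$ proves the second claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
Write $T=\epsilon^2\tau^\star/S$. Proposition~\ref{prop:dyn} gives $\Gamma\lesssim T$. Fix $\xi=\xi_i$; we must show $\Lambda(\xi,\delta)\lesssim T$.

\textbf{Case 1: $\xi<144\epsilon p$.} Here $\xi<p$, $\mu_1=\mu_2=p$ and $q\le144\epsilon$. So $\Lambda(\xi,\delta)\lesssim\epsilon^2\log(SA/\delta)/p$. If $p>1/A$, this is $\lesssim\Gamma$. Otherwise Proposition~\ref{prop:supp} applies.

\textbf{Case 2: $\xi\ge144\epsilon p$.} Here $q=q_{\mu_1}=q_{\mu_2}\ge144\epsilon$. Let $K_1=A-2$ and $K_2=\min\{A-2,\lfloor S/4\rfloor\}$. Both are at least $2$, and $A\le8K_1$, $d\le8K_2$. Since $\phi$ is increasing and concave with $\phi(0)=0$,
\begin{equation}\label{eq:three}
\Lambda(\xi,\delta)\le\frac{q^2\log(S/\delta)}{\mu_2}+8q^2\phi(K_1/\mu_1)+8q^2\phi(K_2/\mu_2).
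\end{equation}

Consider the first term. If $\mu_2>1/(4H)$, it is $\lesssim\Gamma$. Otherwise it is $\lesssim T$ by Proposition~\ref{prop:rare}(ii) with $(k,J,\mu)=(1,2,\mu_2)$. If all levels are equal and $\log n\le SA$, the same two cases give $q^2\log(n)/\mu_2\lesssim T$. This is the additional term required for the second part of the theorem.

For the other two terms, let $(K,\mu)$ be $(K_1,\mu_1)$ or $(K_2,\mu_2)$. With $\mu/0=\infty$, set
\[
k=\lfloor\min\{\mu/p,K/2\}\rfloor\ge1,\qquad J=\lfloor K/k\rfloor\ge2,
\]
so that $\mu\ge kp$ and $kJ\le K$. If $\mu/p\ge K/2$, then $\phi(K/\mu)\le K/\mu\le3k/\mu$. Otherwise $k\le\mu/p\le2k$, and
\[
\phi(K/\mu)\le\frac{2k}\mu\log\Bigl(1+\frac Kk\Bigr)\le\frac{2k}\mu\log(J+2).
\]
In both cases $\phi(K/\mu)\le5k\log(J)/\mu$. If $\mu(J+2)\le1/H$, Proposition~\ref{prop:rare} gives $q^2k\log(J)/\mu\lesssim T$, using (i) for $\mu_1$ and (ii) for $\mu_2$. If not, then
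\[
k\log(J)/\mu\le Hk(J+2)\log J\le2HA\log A\le2\Gamma.
\]
Thus every term of \eqref{eq:three} is $\lesssim T$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:ub}}

We use three standard concentration bounds. Let $\hat\pi$ be the empirical distribution of $N$ independent draws from a distribution $\pi$ on $k$ points. Hoeffding's inequality with a union bound over subsets, and the multiplicative Chernoff bound, give
\begin{align}
\PP\bigl(\TV(\hat\pi,\pi)>t\bigr)&\le2^ke^{-2Nt^2},\label{eq:tv}\\
\PP\bigl(|\hat\pi_a-\pi_a|>\rho\pi_a\bigr)&\le2e^{-N\pi_a\rho^2/3}\qquad(0<\rho\le1).\label{eq:chernoff}
\end{align}
Next, let $\mathcal G$ be a class of functions on these points with values in $[0,K]$ and variances at most $v$, and let $Z=\sup_{g\in\mathcal G}|(\hat\pi-\pi)g|$. By the inequality of \citet{bousquet2002}, with probability at least $1-e^{-x}$,
\begin{equation}\label{eq:bousquet}
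Z\le\E Z+\sqrt{\frac{2x\,(v+2K\E Z)}N}+\frac{Kx}{3N}.
\end{equation}

The following lemma is the core of the upper bound. Its first step is the usual localization of an empirical process \citep[e.g.,][]{bartlett2005}.

\begin{lemma}[Uniform relative deviations]\label{lem:conc}
Let $\pi$ be a distribution on $\cA$ whose nonzero entries are at least $p\ge0$. Let $U\subseteq\R^{\cA}$ be a subspace of dimension at most $d\le A$, and let
\[
\mathcal F=\{f\in[0,H]^{\cA}:\ \|f-u\|_\infty\le1\text{ for some }u\in U\}.
\]
For $b>0$, put $\mu_1=\max\{p,b\}$, $\mu_2=\max\{p,b/H\}$ and $B=A/\mu_1+d/\mu_2$. If $0<\eta\le1/2$, $x>0$ and
\[
N\ge\frac{400}{\eta^2}\Bigl(\frac x{\mu_2}+\phi(B)\Bigr),
\]
then, with probability at least $1-e^{-x}$, every $f\in\mathcal F$ satisfies $|(\hat\pi-\pi)f|\le\eta\max\{\pi f,b\}$.
\end{lemma}
\begin{proof}
We may assume $p>0$. Indeed, if $p=0$, replacing it by the smallest nonzero entry of $\pi$ only weakens the condition on $N$. We restrict all vectors, and $U$, to the support of $\pi$. Set $\vartheta=\eta/7$ and $R=N\vartheta^2/4$. The hypothesis implies
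\begin{equation}\label{eq:R}
R\ge2\phi(B),\qquad\frac x{N\mu_2}\le\frac{\vartheta^2}8.
\end{equation}

\textbf{Step 1: Localization.} Let $\mathcal G=\{f/\max\{\pi f,b\}:f\in\mathcal F\}$ and $Z=\sup_{g\in\mathcal G}|(\hat\pi-\pi)g|$. We must show $Z\le\eta$. Each $g\in\mathcal G$ satisfies
\[
\pi g\le1,\qquad0\le g\le\min\{1/p,H/b\}=1/\mu_2,\qquad\pi(g^2)\le1/\mu_2.
\]
It can also be written as $g=u+w$ with $u\in U$ and $\|w\|_\infty\le1/\mu_1$. For $b\ge p$ this follows from the definition of $\mathcal F$; for $b<p$ take $u=0$.

Let $X_1,\dots,X_N$ be the sample, let $\sigma_1,\dots,\sigma_N$ be independent uniform signs, and put $Y_a=N^{-1}\sum_t\sigma_t\ind\{X_t=a\}$. By symmetrization, $\E Z\le2\,\E\sup_g|\langle Y,g\rangle|$.

\textbf{Step 2: Soft-thresholding.} Define $\tilde Y_a=\mathrm{sign}(Y_a)\,(|Y_a|-\vartheta\pi_a)_+$. Since $|Y_a-\tilde Y_a|\le\vartheta\pi_a$, $g\ge0$ and $\pi g\le1$,
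\begin{equation}\label{eq:split}
|\langle Y,g\rangle|\le\vartheta+|\langle\tilde Y,u\rangle|+\|\tilde Y\|_1/\mu_1.
\end{equation}
For $\lambda=\vartheta/2\le1$ we have $\E e^{\pm\lambda NY_a}=(1+\pi_a(\cosh\lambda-1))^N\le e^{N\pi_a\lambda^2}$. Using $(y_+)^2\le e^y$, we obtain
\[
\lambda^2N^2\,\E\tilde Y_a^2\le\E e^{\lambda N(|Y_a|-\vartheta\pi_a)}\le2e^{-R\pi_a}\le2e^{-Rp}.
\]
Also $\E\tilde Y_a^2\le\E Y_a^2=\pi_a/N$. Since $\lambda^2N=R$, it follows that
\[
N\,\E\tilde Y_a^2\le\nu_a:=\min\{\pi_a,\bar\nu\},\qquad\text{where}\quad\bar\nu=2e^{-Rp}/R.
\]
In particular, $\E\|\tilde Y\|_1\le A\sqrt{\bar\nu/N}$. We also have $\nu_a\le3e^{-Rp}\pi_a$: use $\nu_a\le\pi_a$ if $Rp\le1$, and $\nu_a\le\bar\nu\pi_a/p$ if $Rp>1$.

\textbf{Step 3: The subspace term.} Let $\|u\|_\nu^2=\sum_a\nu_au_a^2$. For the decomposition in Step~1,
\[
\|u\|_\nu\le\|g\|_\nu+\|w\|_\nu\le\sqrt{3e^{-Rp}/\mu_2}+\sqrt{A\bar\nu}/\mu_1.
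\]
Given the sample, the $\tilde Y_a$ are independent and symmetric. Hence $\E\tilde Y_a\tilde Y_{a'}=0$ for $a\ne a'$. Let $(u_l)$ be an orthonormal basis of $U$ for $\|\cdot\|_\nu$. Then $\E\langle\tilde Y,u_l\rangle^2\le1/N$, and so
\[
\E\sup_{u\in U,\ \|u\|_\nu\le1}|\langle\tilde Y,u\rangle|=\E\Bigl(\sum_l\langle\tilde Y,u_l\rangle^2\Bigr)^{1/2}\le\sqrt{d/N}.
\]
Substituting in \eqref{eq:split}, and using $d\le A$ and $1/N=\vartheta^2/(4R)$, we get
\begin{align*}
\E\sup_g|\langle Y,g\rangle|&\le\vartheta+\sqrt{\frac{3d\,e^{-Rp}}{N\mu_2}}+\frac{2A}{\mu_1}\sqrt{\frac{\bar\nu}N}\\
&=\vartheta\left[1+\sqrt{\frac34\cdot\frac d{\mu_2}\cdot\frac{e^{-Rp}}R}+\sqrt2\,\frac A{\mu_1}\cdot\frac{e^{-Rp/2}}R\right].
\end{align*}
By \eqref{eq:R}, $pB\le e^{Rp/2}-1\le(Rp/2)e^{Rp/2}$, that is, $Be^{-Rp/2}/R\le1/2$. The bracket is therefore at most $3$, and $\E Z\le6\vartheta\le1/2$.

\textbf{Step 4: Deviations.} Apply \eqref{eq:bousquet} with $K=v=1/\mu_2$, and use \eqref{eq:R}. With probability at least $1-e^{-x}$,
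\[
Z\le6\vartheta+\vartheta/\sqrt2+\vartheta^2/24\le7\vartheta=\eta.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ub}]
Let $\eta=\epsilon/8$ and $x=\log(3Sn/\delta)$. Each expert is sampled $N=mA$ times at each state. Since $\pi_0$ is deterministic, it is recovered exactly. We define three events, each of probability at least $1-\delta/3$.

\textbf{Dynamics.} By \eqref{eq:tv}, all rows of $\hat P$ are within $\eta/H$ of those of $P$ in total variation, provided that
\[
m\ge\frac{H^2}{2\eta^2}\Bigl(S+\log\frac{3SA}\delta\Bigr).
\]

\textbf{Policies in total variation.} By \eqref{eq:tv}, $\TV(\hat\pi_i(\cdot|s),\pi_i(\cdot|s))\le\eta/H$ for all $i$ and $s$, provided that $N\ge H^2(A+x)/(2\eta^2)$. This condition and the previous one hold when $N\ge C(\Gamma+H^2\log n)/\epsilon^2$.

\textbf{Conditions (a) and (b).} We allow failure probability $e^{-x}$ for each pair $(i,s)$.

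Suppose $\xi_i\ge p$, so that $q=1$. Let $U=\{((E-\gamma P)V)(s,\cdot):V\in\R^{\cS}\}$. This subspace does not depend on the data and has dimension at most $d$. For every $\zeta_r\in\mathcal Z$, the vector $\zeta_r(s,\cdot)$ lies in $[0,H]^{\cA}$ and within distance one of $U$. Lemma~\ref{lem:conc} with $b=\xi_i/H$ gives condition (a) of Theorem~\ref{thm:pol} at $s$, once $N\ge C\Lambda(\xi_i,\delta/n)/\epsilon^2$.

Suppose instead that $\xi_i<p$. Then $1/\rho_i=\max\{2,8\xi_i/(p\epsilon)\}\le8q/\epsilon$. By \eqref{eq:chernoff}, condition (b) holds at $s$ once
\[
N\ge\frac{192\,q^2}{p\,\epsilon^2}\bigl(x+\log(2A)\bigr).
\]
In this case $\Lambda(\xi_i,\delta/n)=(q^2/p)\,[\log(Sn/\delta)+\log(1+A+d)]$, so $N\ge C\Lambda(\xi_i,\delta/n)/\epsilon^2$ again suffices.

On the intersection of the three events, Theorems~\ref{thm:pol} and~\ref{thm:dyn} give
\[
\cH\bigl(\cR(P,\boldsymbol\pi),\cR(\hat P,\hat{\boldsymbol\pi})\bigr)\le\cH\bigl(\cR(P,\boldsymbol\pi),\cR(P,\hat{\boldsymbol\pi})\bigr)+\cH\bigl(\cR(P,\hat{\boldsymbol\pi}),\cR(\hat P,\hat{\boldsymbol\pi})\bigr)\le6\eta+2\eta=\epsilon.\qedhere
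\]
\end{proof}

\section{Extension to a Stochastic Optimal Expert}\label{app:stoch}

\begin{proposition}
Suppose that $\pi_0$ may be stochastic, with nonzero entries at least $p_0\in(0,1]$. Then Theorems~\ref{thm:lb} and~\ref{thm:ub} hold with an additional term of order $(S/p_0)\log(SA/\delta)$ in both bounds.
\end{proposition}
\begin{proof}
By Lemma~\ref{lem:explicit}, the feasible set depends on $\pi_0$ only through its support. With $N\ge\log(2SA/\delta)/p_0$ samples per state, the support is recovered with probability at least $1-SAe^{-Np_0}\ge1-\delta/2$. Section~\ref{sec:stab} does not require $\pi_0$ to be deterministic, so the rest of the proof of Theorem~\ref{thm:ub} applies with $\delta/2$ in place of $\delta$.

For the lower bound, deterministic optimal experts remain admissible, so Theorem~\ref{thm:lb} still holds. If $p_0>1/A$, the new term is $\lesssim S\Gamma/\epsilon^2$. Otherwise, use the family of Proposition~\ref{prop:supp} with $(\pi_0,p_0)$ in place of $(\pi_i,p)$, while all other experts play $a_0$. The same test reward lies in $\cR_\theta$. When $\theta'_{s,a}=1$, feasibility now forces $r'(s,a)=r'(s,a_0)$, so the feasible sets are at least $1/2$ apart. The divergence is at most $2p_0$, and Lemma~\ref{lem:fano} gives the claim.
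\end{proof}

\end{document}
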